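# An Off-Policy Temporal Difference Algorithm with a Self-Tuning Penalty and an Optimal Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy prediction asks for the value function of a target policy, given a trajectory generated by a behavior policy. With linear function approximation, Temporal Difference (TD) learning can diverge on this problem. Diddigi, Kamanchi and Bhatnagar restored convergence with a sufficiently large constant penalty, at the price of a permanent bias. In this work, we combine emphatic traces with a penalty that the algorithm computes from the data. The algorithm learns one parameter vector, has linear cost per step and uses no projection. For every trace parameter $\lambda\in[0,1]$, it converges almost surely to the unpenalized emphatic solution, which for $\lambda=1$ is the best linear approximation of the value function. Let $\gamma$ be the discount factor, and let $\kappa$ bound the growth rate of the second moment of products of importance ratios. The mean square error after $n$ samples is of order at most $1/n$, $(\log n)/n$ or $n^{-2\log(1/\gamma)/\log\kappa}$, according as $\gamma^2\kappa$ is below, equal to or above one. The algorithm does not need to know $\kappa$. We also prove a matching minimax lower bound in all three regimes.

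## I. Introduction

Prediction, the task of computing the value function of a given policy, is a basic problem of Reinforcement Learning and a step in many control algorithms. When the model is unknown and the state space is large, the value function is usually approximated by a linear combination of features, with weights learned from samples.

TD learning does this at a cost per sample that is linear in the number of features. It converges when the samples come from the policy being evaluated [2]. When they come from another policy, it can diverge [3]. A satisfactory remedy should be stable, have an accurate limit, and approach that limit as fast as the data permit.

We propose an algorithm with all three properties. Our starting point is [1], where off-policy TD(0) is shown to converge once a constant penalty $\eta$ exceeds a threshold. The limit is biased even when the value function is exactly representable, and the tight choice of $\eta$ and the use of eligibility traces are left open. Related drawbacks of regularization are studied in [6]. Gradient TD algorithms [4] are stable, but their limit can be arbitrarily inaccurate [5]. In [7], multi-step TD is shown to converge for a sufficiently long, problem-dependent horizon, to a limit that depends on that horizon. In [8], Emphatic TD (ETD) is proposed, and its limit has a good approximation guarantee [11]. ETD converges almost surely for step-sizes of order $1/n$ [9], and a projected version converges in a weaker sense for larger step-sizes [10]. Its traces, however, can have unbounded variance. A faster decay [11] or a fixed truncation [12] of the trace controls the variance but moves the limit. In [13], the trace is restarted periodically (PER-ETD). To our knowledge, this gives the best rates known for reaching the exact ETD solution. PER-ETD uses a projection, and its period is tuned to the number of iterations, the mixing rate and the policy mismatch.

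Several ideas that we use come from earlier work. The emphatic traces are those of [8]. Shrinking a trace according to its current size appears in [14], and truncating importance weights at a level that grows with the sample size appears in [15]. Correcting a Lyapunov function by the solution of a Poisson equation is classical [18]. In [16], polynomial minimax rates are obtained for the average reward of a partially observed process, and our lower bound is a two-point argument in the same spirit. In [17], upper bounds with three regimes like ours are proved for a scalar policy value. That estimator is supplied with estimates of the state density ratio and the action values, and its truncation is tuned to a tail exponent. Our algorithm needs none of these inputs.

Our contributions are the following.

- We give a data-driven penalty for which the algorithm converges almost surely, with eligibility traces, no threshold condition and no bias from the penalty. All step-sizes $(n+1)^{-u}$ with $0<u\le1$ are allowed.
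- We bound the mean square error of the last iterate. The exponent is strictly larger than that of [13] whenever the latter is below one.
- We prove that no estimator improves on this bound by more than a constant factor in the worst case.

Section II gives the background and Section III the algorithm. Section IV proves the main theorem and Section V discusses the limit. Section VI contains the lower bound and comparisons, and Section VII concludes.

## II. Background and Preliminaries

Let $(S,U,p,r,\gamma)$ be a finite Markov Decision Process (MDP) with $0<\gamma<1$. The target policy $\pi$ has transition matrix $P_\pi$, expected reward vector $r_\pi$ and value function $V^\pi=(I-\gamma P_\pi)^{-1}r_\pi$. We observe a trajectory $s_0,a_0,s_1,\dots$ of the behavior policy $\mu$, with rewards $r_n=r(s_n,a_n)$ and an arbitrary initial distribution. We approximate $V^\pi$ by $\Phi\theta$, where the $|S|\times d$ matrix $\Phi$ has rows $\phi(s)^T$.

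We make the usual assumptions: $\mu(s,a)>0$ whenever $\pi(s,a)>0$, the matrix $P_\mu$ is irreducible, and $\Phi$ has full column rank. Let $d_\mu$ be the stationary distribution of $P_\mu$ and $D_\mu=\operatorname{diag}(d_\mu)$. The fundamental matrix $Z=(I-P_\mu+\mathbf 1d_\mu^T)^{-1}$ satisfies $d_\mu^TZ=d_\mu^T$, and hence
$$(I-P_\mu)Z=I-\mathbf 1d_\mu^T.\tag{1}$$
Let $\rho_n=\pi(s_n,a_n)/\mu(s_n,a_n)$, and let $\rho_{\max}$ be its largest possible value. We write $\mathbb E_n$ for the expectation given $\mathcal F_n=\sigma(s_0,a_0,\dots,s_n)$, so that $\mathbb E_n\rho_n=1$. The norm $\|\cdot\|$ is Euclidean, and $\|v\|_D^2=v^TDv$.

The update of [1] is
$$\theta_{n+1}=\theta_n+\alpha_n\rho_n\big(r_n+\gamma\phi(s_{n+1})^T\theta_n-(1+\eta)\phi(s_n)^T\theta_n\big)\phi(s_n).\tag{2}$$
The main theorem of [1] states that $A_\eta=\Phi^TD_\mu((1+\eta)I-\gamma P_\pi)\Phi$ is positive definite if
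$$\eta\ge\max\{\gamma\Lambda-1,0\},\qquad \Lambda=\max_i\frac{(d_\mu^TP_\pi)(i)}{d_\mu(i)}.$$
The iterates then converge to $A_\eta^{-1}\Phi^TD_\mu r_\pi$.

Our target involves no penalty. For $\lambda\in[0,1]$, put
$$f^T=d_\mu^T(I-\gamma P_\pi)^{-1},\qquad m=\lambda d_\mu+(1-\lambda)f,\qquad M=\operatorname{diag}(m),$$
$$A=\Phi^TM(I-\gamma\lambda P_\pi)^{-1}(I-\gamma P_\pi)\Phi,\qquad b=\Phi^TM(I-\gamma\lambda P_\pi)^{-1}r_\pi .$$
The ETD($\lambda$) solution [8] is $\theta^*=A^{-1}b$. For $\lambda=1$, it minimizes $\|\Phi\theta-V^\pi\|_{D_\mu}$.

**Definition 1.** Fix $\gamma$, and let $\kappa>1$, $0<\sigma\le1$ and $B\ge2$. The class $\mathcal P(\kappa,\sigma,B)$ consists of the problems above, of any size, for which

1. $\mathbb E[(\rho_0\cdots\rho_{k-1})^2\mid s_0=s]\le B\kappa^k$ for all $s$ and $k$;
2. $\Phi^TD_\mu\Phi\succeq\sigma I$;
3. $\|\phi(s)\|$, $|r(s,a)|$, $\rho_{\max}$ and the absolute row sums of $Z$ are at most $B$.

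Every problem belongs to such a class. Indeed $\mathbb E_n\rho_n^2\le\rho_{\max}$, so the first condition holds for every $\kappa\ge\rho_{\max}$. It may also hold for a much smaller $\kappa$ that depends on the unknown model.

Our rate is expressed through
$$R(\alpha)=\sum_{k\ge0}\gamma^{2k}\min\{1,\alpha\kappa^k\},\qquad \beta=\min\Big\{1,\frac{2\log(1/\gamma)}{\log\kappa}\Big\}.$$
For $0<\alpha\le1$, let $H=\lfloor\log_\kappa(1/\alpha)\rfloor$ and $\Gamma_H=\sum_{k=0}^H(\gamma^2\kappa)^k$. Then
$$R(\alpha)=\alpha\Gamma_H+\frac{\gamma^{2H+2}}{1-\gamma^2}\asymp\begin{cases}\alpha,&\gamma^2\kappa<1,\\ \alpha\,(1+\log(1/\alpha)),&\gamma^2\kappa=1,\\ \alpha^\beta,&\gamma^2\kappa>1,\end{cases}\tag{3}$$
with constants depending on $\gamma$ and $\kappa$. Note that $R(\alpha)\ge\alpha$, that $R$ is nondecreasing, and that $R(\alpha)/\alpha$ is nonincreasing.

## III. The Proposed Algorithm

> **Algorithm 1: Self-Penalized Off-Policy Prediction**
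>
> **Input:** $\mu,\pi,\gamma,\lambda,\phi$, step-sizes $\{\alpha_n\}$ and an initial vector $\theta_0$.
>
> Set $F_0=G_0=1$ and $e_0=\phi(s_0)$. For $n=0,1,\dots$:
>
> 1. $\eta_n=\alpha_nF_n^2/G_n$
> 2. $w_n=\rho_n/(1+\eta_n)$
> 3. $\delta_n=r_n+\gamma\phi(s_{n+1})^T\theta_n-\phi(s_n)^T\theta_n$
> 4. $\theta_{n+1}=\theta_n+\alpha_nw_n\delta_ne_n$
> 5. $F_{n+1}=1+\gamma w_nF_n$ and $G_{n+1}=1+\gamma^2w_nG_n$
> 6. $e_{n+1}=\gamma\lambda w_ne_n+\big(\lambda+(1-\lambda)F_{n+1}\big)\phi(s_{n+1})$

With $\eta_n=0$, this is ETD($\lambda$). In [1], the penalty has the effect of dividing the Bellman operator by $1+\eta$. Here it divides the importance ratio, and it is recomputed at each step from the follow-on trace $F_n$ and one additional scalar $G_n$.

**Remark 1.** Each step takes $O(d)$ time and memory.

**Remark 2.** Step 1 has the following motivation. If a single product $w$ of the last $k$ weights dominates both traces, then $F_n\approx\gamma^kw$ and $G_n\approx\gamma^{2k}w$. Hence $\eta_n\approx\alpha_nw$, whatever $k$ is. For $\alpha_n\approx1/n$, the penalty therefore acts on action sequences that are too rare to be expected in $n$ samples.

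## IV. Convergence Analysis

Throughout this section, the problem lies in $\mathcal P(\kappa,\sigma,B)$. The letter $C$ denotes finite constants that may change from line to line. They depend only on $\gamma,\kappa,\sigma,B,\|\theta_0\|$ and the step-size sequence.

**Theorem 1.** *Let $\lambda\in[0,1]$. Let the step-sizes be deterministic, with $1\ge\alpha_0\ge\alpha_1\ge\dots>0$, $\sum\alpha_n=\infty$ and $\sum\alpha_n^q<\infty$ for some $q>1$.*

*(a) The iterates of Algorithm 1 converge to $\theta^*$ almost surely.*

*(b) If also $1/\alpha_{n+1}-1/\alpha_n\le\sigma/16$ for all large $n$, then for all $n$,*
$$\mathbb E\|\theta_n-\theta^*\|^2\le C\,R(\alpha_n).$$
*In particular, $\alpha_n=(1+\sigma n/16)^{-1}$ gives $\mathbb E\|\theta_n-\theta^*\|^2\le C\,R(1/n)$ for $n\ge1$.*

Neither $\kappa$ nor $B$ is an input, so the bound holds for every class that contains the problem. The step-sizes $(n+1)^{-u}$ with $0<u<1$ satisfy the condition in (b) without knowledge of $\sigma$.

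We prove five lemmas first. The first is the positive definiteness argument of [8] with an explicit constant.

**Lemma 1.** *We have $x^TAx\ge\frac\sigma2\|x\|^2$ for all $x$, and $\|\theta^*\|\le C$.*

*Proof.* Let $P^\lambda=\gamma(1-\lambda)(I-\gamma\lambda P_\pi)^{-1}P_\pi$. This matrix is nonnegative, with row sums $\gamma_\lambda=\gamma(1-\lambda)/(1-\gamma\lambda)<1$. Also $I-P^\lambda=(I-\gamma\lambda P_\pi)^{-1}(I-\gamma P_\pi)$. Since $\gamma f^TP_\pi=f^T-d_\mu^T$,
$$m^T=f^T(I-\gamma\lambda P_\pi),\qquad m^T(I-P^\lambda)=d_\mu^T.\tag{4}$$
Put $v=\Phi x$. From $v_iv_j\le(v_i^2+v_j^2)/2$ and (4),
$$x^TAx=v^TM(I-P^\lambda)v\ge\sum_iv_i^2\Big(m_i-\frac{\gamma_\lambda m_i}2-\frac{m_i-d_\mu(i)}2\Big)\ge\frac12\|v\|_{D_\mu}^2\ge\frac\sigma2\|x\|^2.$$
Thus $\|\theta^*\|\le2\|b\|/\sigma$, and $\|b\|\le B^2/(1-\gamma)^2$. ∎

For $0\le k\le t$, put $L_{t,k}=\rho_{t-k}\cdots\rho_{t-1}$ and $w_{t,k}=w_{t-k}\cdots w_{t-1}$, with empty products equal to one. Then
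$$F_t=\sum_{k=0}^t\gamma^kw_{t,k},\qquad G_t=\sum_{k=0}^t\gamma^{2k}w_{t,k},\qquad 0\le w_{t,k}\le L_{t,k}.\tag{5}$$
For $j\le k\le t-n$, we have
$$\mathbb E_nL_{t,k}=1,\qquad \mathbb E_n[L_{t,k}L_{t,j}]\le B\kappa^j.\tag{6}$$
To see the inequality, write $L_{t,k}L_{t,j}=L_{t-j,k-j}L_{t,j}^2$ and condition on $\mathcal F_{t-j}$. We also put
$$c_n=\frac1{1+\eta_n},\qquad \varepsilon_n=\alpha_n^\nu,\qquad \nu=\min\Big\{\frac14,\frac\beta2,\frac{\log(1/\gamma)}{2\log B}\Big\}.$$
The variables $F_n,G_n,e_n,c_n,\theta_n$ are $\mathcal F_n$-measurable, and $\varepsilon_n\to0$.

**Lemma 2.** *The following hold for all $n$.*

*(i) $1\le G_n\le F_n$, $\|e_n\|\le BF_n$, $F_{n+1}\le(1+B)F_n$, $\mathbb E_nF_{n+1}\le1+\gamma F_n$ and $\mathbb EF_n\le1/(1-\gamma)$.*

*(ii) $\alpha_nF_n\le C\varepsilon_n$ on every trajectory.*

*(iii) $\alpha_n\mathbb EF_n^2\le CR(\alpha_n)$.*

*Proof.* The bound on $e_n$ follows by induction from $\gamma\lambda w_nF_n+\lambda+(1-\lambda)F_{n+1}=F_{n+1}$. The rest of (i) follows from Step 5.

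Parts (ii) and (iii) are clear for $n=0$. For $n\ge1$, write $\alpha=\alpha_n$, $F=F_{n-1}$, $G=G_{n-1}$ and $\tilde F=c_{n-1}F$. Since $\alpha\le\alpha_{n-1}$ and $1+z\ge\max\{1,\sqrt z,z\}$ for $z\ge0$,
$$F_n\le1+B\tilde F,\qquad \tilde F\le\frac F{1+\alpha F^2/G}\le\min\Big\{F,\sqrt{G/\alpha},\frac G{\alpha F}\Big\}.\tag{7}$$
Given an integer $H\ge0$, split the sums (5) as $F=F'+F''$ and $G=G'+G''$, where $F'$ and $G'$ contain the terms with $k\le H$.

For (ii), note that $G'\le2B^H$ and $G''\le\gamma^HF$. By (7),
$$\alpha\tilde F\le\min\{\alpha F,\ 2B^H/F+\gamma^H\}\le\sqrt{2\alpha B^H}+\gamma^H.$$
For $H=\lfloor\frac12\log_B(1/\alpha)\rfloor$, the right side is at most $C\alpha^\nu$.

For (iii), take $H=\lfloor\log_\kappa(1/\alpha)\rfloor$. If $F''\le F'$, then $\tilde F\le2F'$. If $G'\le G''$, then $\tilde F^2\le2G''/\alpha$. If neither holds, then $\tilde F\le2F''$ and $\tilde F\le\sqrt{2G'/\alpha}$. In every case,
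$$\alpha\tilde F^2\le4\alpha(F')^2+2G''+3F''\sqrt{\alpha G'}.$$
By (5) and (6), $\mathbb EF''\le C\gamma^H$, $\mathbb EG''\le C\gamma^{2H}$, and
$$\mathbb E(F')^2\le2B\sum_{j\le H}\sum_{k\ge j}\gamma^{j+k}\kappa^j\le C\Gamma_H,\qquad \mathbb E[F''G']\le B\sum_{k>H}\gamma^k\,\Gamma_H\le C\gamma^H\Gamma_H.$$
The Cauchy–Schwarz inequality gives $\mathbb E[F''\sqrt{G'}]\le(\mathbb EF''\cdot\mathbb E[F''G'])^{1/2}\le C\gamma^H\sqrt{\Gamma_H}$. Therefore
$$\alpha\,\mathbb E\tilde F^2\le C\big(\alpha\Gamma_H+\gamma^{2H}+\gamma^H\sqrt{\alpha\Gamma_H}\big)\le CR(\alpha)$$
by (3). Together with (7) and $\alpha\le R(\alpha)$, this proves (iii). ∎

Lemma 2 controls the noise. To control the bias, define
$$\ell_n=\sum_{j\ge0}\gamma^j\,\mathbb E_n\big[L_{n+j,j}\,(1-c_nc_{n+1}\cdots c_{n+j})\big].$$
This is the expected discounted weight that present and future penalties remove from the unit added to the trace at time $n$.

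**Lemma 3.** *We have $0\le\ell_n\le1/(1-\gamma)$, $\ell_n\le C\varepsilon_nF_n$ and $\mathbb E\ell_n^2\le CR(\alpha_n)$.*

*Proof.* The first claim follows from (6). Let $Q_n=F_n^2/G_n$, so that $\eta_n=\alpha_nQ_n$ and $1\le Q_n\le F_n^2$. By the Cauchy–Schwarz inequality,
$$(1+\gamma w_nF_n)^2\le(1+\gamma^2w_nG_n)(1+w_nQ_n).$$
Hence $Q_{n+1}\le1+\rho_nQ_n$, and by iteration $Q_{n+i}\le Q_n\sum_{k=0}^iL_{n+i,k}$. Put $\bar\kappa=\max\{\kappa,\gamma^{-2}\}=\gamma^{-2/\beta}$. For $i\le j$, (6) gives
$$\mathbb E_n[L_{n+j,j}Q_{n+i}]=\mathbb E_n[L_{n+i,i}Q_{n+i}]\le CQ_n\bar\kappa^{\,i}.$$
Moreover, $1-c_n\cdots c_{n+j}\le\min\{1,\alpha_n\sum_{i=0}^jQ_{n+i}\}$. With $z=\alpha_nQ_n$, we obtain
$$\ell_n\le C\sum_{j\ge0}\gamma^j\min\{1,z\bar\kappa^{\,j}\}\le Cz^{\beta/2}.\tag{8}$$
The last inequality is immediate for $z>1$. For $z\le1$, split the sum at $J=\lfloor\log_{\bar\kappa}(1/z)\rfloor$. Since $\gamma\bar\kappa\ge1/\gamma>1$, both parts are at most $C\gamma^J$, and $\gamma^J\le z^{\beta/2}/\gamma$.

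As $Q_n^{\beta/2}\le F_n$, (8) proves the second claim. If $\beta=1$, it also gives $\ell_n^2\le C\alpha_nF_n^2$, and Lemma 2(iii) proves the third claim.

If $\beta<1$, Hölder's inequality applied to (5) gives
$$F_n^{1+\beta}\le G_n^\beta\sum_k\gamma^{(1-\beta)k}w_{n,k}.$$
Since $F_n\ge1$, we have $Q_n^\beta\le F_n^{1+\beta}/G_n^\beta$, and so $\mathbb EQ_n^\beta\le1/(1-\gamma^{1-\beta})$. By (8) and (3), $\mathbb E\ell_n^2\le C\alpha_n^\beta\le CR(\alpha_n)$. ∎

Let $g_\theta=r_\pi+\gamma P_\pi\Phi\theta-\Phi\theta$. The expected update is
$$\mathbb E_n[\theta_{n+1}-\theta_n]=\alpha_nc_ng_{\theta_n}(s_n)e_n.\tag{9}$$
For an affine map $h:\mathbb R^d\to\mathbb R^d$, write $|h|=\sup_\theta\|h(\theta)\|/(1+\|\theta\|)$. This norm also bounds the Lipschitz constant of $h$.

**Lemma 4.** *There are $\mathcal F_n$-measurable affine maps $h_n$ and $\xi_n$, with $|h_n|\le CF_n$ and $|\xi_n|\le C\ell_n$, such that for all $\theta$,*
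$$c_ng_\theta(s_n)e_n=b-A\theta+h_n(\theta)-\mathbb E_nh_{n+1}(\theta)+\xi_n(\theta).$$

*Proof.* Define $\psi_{k,k}=\phi(s_k)$ and $\psi_{k,t+1}=\lambda\psi_{k,t}+(1-\lambda)\phi(s_{t+1})$ for $t\ge k$. Then $\|\psi_{k,t}\|\le B$. Step 6 can be written as
$$e_{t+1}=\phi(s_{t+1})+\gamma w_t\big(\lambda e_t+(1-\lambda)F_t\phi(s_{t+1})\big),$$
so induction gives $e_t=\sum_{k=0}^t\gamma^{t-k}w_k\cdots w_{t-1}\psi_{k,t}$. Put
$$Y_{k,t}(\theta)=\gamma^{t-k}w_k\cdots w_{t-1}\,c_t\,g_\theta(s_t)\,\psi_{k,t},\qquad h_n'=\sum_{k<n}\sum_{t\ge n}\mathbb E_nY_{k,t}.$$
Since $\mathbb E_n[w_n\cdots w_{t-1}]\le1$, the series converges absolutely, and $|h_n'|\le CF_n$ by (5). As $c_ng_\theta(s_n)e_n=\sum_{k\le n}Y_{k,n}(\theta)$, we have
$$c_ng_\theta(s_n)e_n+\mathbb E_nh_{n+1}'(\theta)=h_n'(\theta)+\sum_{j\ge0}\mathbb E_nY_{n,n+j}(\theta).\tag{10}$$

Now $Y_{n,n+j}(\theta)=\gamma^jL_{n+j,j}\,c_n\cdots c_{n+j}\,g_\theta(s_{n+j})\psi_{n,n+j}$. Replacing each product $c_n\cdots c_{n+j}$ by one changes the last sum in (10) by an affine map of norm at most $C\ell_n$. The factor $L_{n+j,j}$ changes the policy from $\mu$ to $\pi$. That sum therefore equals $y_\theta(s_n)+\xi_n(\theta)$, where $|\xi_n|\le C\ell_n$ and
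$$y_\theta(s)=\sum_{j\ge0}\gamma^j\,\mathbb E^\pi[g_\theta(s_j)\psi_{0,j}\mid s_0=s].$$

Let $u=(I-\gamma\lambda P_\pi)^{-1}g_\theta$. Substituting $\psi_{0,j}=\lambda^j\phi(s_0)+(1-\lambda)\sum_{i=1}^j\lambda^{j-i}\phi(s_i)$ gives
$$y_\theta(s)=\phi(s)u(s)+(1-\lambda)\sum_{i\ge1}\gamma^i\,\mathbb E^\pi[\phi(s_i)u(s_i)\mid s_0=s].$$
Since $\sum_{i\ge1}\gamma^id_\mu^TP_\pi^i=f^T-d_\mu^T$ and $d_\mu+(1-\lambda)(f-d_\mu)=m$, it follows that
$$\sum_sd_\mu(s)y_\theta(s)=\Phi^TMu=b-A\theta.$$

Finally, let $\hat y_\theta(s)=\sum_{s'}Z(s,s')y_\theta(s')$, an affine map of $\theta$ with norm at most $C$. By (1),
$$y_\theta(s_n)=b-A\theta+\hat y_\theta(s_n)-\mathbb E_n\hat y_\theta(s_{n+1}).$$
The lemma follows from (10) with $h_n(\theta)=h_n'(\theta)+\hat y_\theta(s_n)$. ∎

Let $x_n=\theta_n-\theta^*$. Our Lyapunov function is
$$W_n=\|x_n\|^2+\alpha_n\Psi_n(\theta_n),\qquad \Psi_n(\theta)=2(\theta-\theta^*)^Th_n(\theta)+\frac\sigma2F_n\|\theta-\theta^*\|^2.$$
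The first term of $\Psi_n$ cancels the terms involving $h$ in Lemma 4. The second creates a negative drift proportional to $F_n$, which absorbs the errors made while the trace is large.

**Lemma 5.** *There is a deterministic $n_0\le C$ such that, for $n\ge n_0$,*
$$\tfrac12\|x_n\|^2-C\alpha_n^2F_n^2\le W_n\le2\|x_n\|^2+C\alpha_n^2F_n^2,\tag{11}$$
$$|W_{n+1}-W_n|\le C\alpha_nF_n(1+\|x_n\|^2),\tag{12}$$
$$\begin{aligned}\mathbb E_nW_{n+1}\le{}&W_n-\frac\sigma4\alpha_n\big(1+(1-\gamma)F_n\big)\|x_n\|^2+C\alpha_n(\alpha_nF_n^2+\ell_n^2)\\&+C(\alpha_n-\alpha_{n+1})F_n(1+\|x_n\|^2).\end{aligned}\tag{13}$$

*Proof.* Lemmas 1 and 4 give
$$\big|W_n-\|x_n\|^2\big|\le C\alpha_nF_n(\|x_n\|+\|x_n\|^2).\tag{14}$$
We have $C\alpha_nF_n\|x_n\|\le\frac14\|x_n\|^2+C^2\alpha_n^2F_n^2$. Also $C\alpha_nF_n\le\frac14$ for large $n$, by Lemma 2(ii). This proves (11).

Let $\Delta_n=\theta_{n+1}-\theta_n$. By Lemma 2, for every $n\ge0$,
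$$\|\Delta_n\|\le C\alpha_nF_n(1+\|x_n\|),\qquad 1+\|x_{n+1}\|\le C(1+\|x_n\|).\tag{15}$$
Combining (15) with (14) at times $n$ and $n+1$, and using $F_{n+1}\le CF_n$, proves (12).

For (13), note that
$$|\Psi_{n+1}(\theta_{n+1})-\Psi_{n+1}(\theta_n)|\le CF_n(1+\|x_n\|)\|\Delta_n\|,\qquad |\Psi_{n+1}(\theta_n)|\le CF_n(1+\|x_n\|^2).$$
Hence
$$W_{n+1}\le\|x_n\|^2+2x_n^T\Delta_n+\alpha_n\Psi_{n+1}(\theta_n)+\mathcal E_n,$$
where $\mathcal E_n=C\big(\alpha_n^2F_n^2+(\alpha_n-\alpha_{n+1})F_n\big)(1+\|x_n\|^2)$. Take $\mathbb E_n$, and apply (9) and Lemma 4 at $\theta=\theta_n$. The terms containing $h_{n+1}$ cancel. Using $b-A\theta_n=-Ax_n$, Lemma 1 and $\mathbb E_nF_{n+1}\le1+\gamma F_n$, we get
$$\mathbb E_nW_{n+1}\le W_n-\frac\sigma2\alpha_n\big(1+(1-\gamma)F_n\big)\|x_n\|^2+C\alpha_n\ell_n(\|x_n\|+\|x_n\|^2)+\mathcal E_n.$$
Here $C\ell_n\|x_n\|\le\frac\sigma4\|x_n\|^2+C^2\ell_n^2/\sigma$. By Lemmas 2(ii) and 3,
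$$C(\alpha_n\ell_n+\alpha_n^2F_n^2)\|x_n\|^2\le C\varepsilon_n\alpha_nF_n\|x_n\|^2.$$
For large $n$, this is at most $\frac\sigma4(1-\gamma)\alpha_nF_n\|x_n\|^2$, which proves (13). ∎

*Proof of Theorem 1(a).* We use the Robbins–Siegmund theorem [19]. It states that if nonnegative adapted sequences satisfy $\mathbb E_nY_{n+1}\le(1+u_n)Y_n+v_n-z_n$ and $\sum(u_n+v_n)<\infty$ almost surely, then almost surely $Y_n$ converges and $\sum z_n<\infty$.

Put $X_n=\max\{W_n,0\}$, $J_n=W_{n+1}-W_n$, $\zeta=\sigma(1-\gamma)/8$ and $t_n=(\alpha_n-\alpha_{n+1})F_n$. For $n\ge n_0$, (11) and Lemma 2(ii) give
$$\tfrac12X_n-C\varepsilon_n^2\le\|x_n\|^2\le2X_n+C\varepsilon_n^2.\tag{16}$$
Lemmas 2 and 3 give $\alpha_nF_n^2+\ell_n^2\le C\varepsilon_nF_n$. So (12) and (13) imply
$$|J_n|\le C\alpha_nF_n(1+X_n),\qquad \mathbb E_nJ_n\le\alpha_nF_n(-\zeta X_n+C\varepsilon_n)+Ct_n(1+X_n).$$

Fix an integer $N\ge\max\{3,2q/\nu\}$. Taylor's theorem for $w\mapsto\max\{w,0\}^N$ gives
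$$X_{n+1}^N\le X_n^N+NX_n^{N-1}J_n+C\big(X_n^{N-2}J_n^2+|J_n|^N\big).$$
Take $\mathbb E_n$, and use $\alpha_nF_n\le C\varepsilon_n$ and $X_n^{N-1}\le X_n^{N-2}+X_n^N$. This yields
$$\mathbb E_nX_{n+1}^N\le X_n^N+\alpha_nF_n\Big[-N\zeta X_n^N+C\varepsilon_n\big(X_n^N+X_n^{N-2}\big)+C\varepsilon_n^{N-1}\Big]+Ct_n(1+X_n^N).$$
By Young's inequality, the term $C\varepsilon_nX_n^{N-2}$ is at most $\zeta X_n^N+C\varepsilon_n^{N/2}$. For large $n$, the bracket is therefore at most $-\zeta X_n^N+C\varepsilon_n^{N/2}$. Since $F_n\ge1$ and $\varepsilon_n^{N/2}\le\alpha_n^q$,
$$\mathbb E_nX_{n+1}^N\le(1+Ct_n)X_n^N+C(t_n+\alpha_n^qF_n)-\zeta\alpha_nX_n^N.$$

As $\mathbb EF_n\le1/(1-\gamma)$, the series $\sum(t_n+\alpha_n^qF_n)$ has finite expectation. Thus, almost surely, $X_n^N$ converges and $\sum\alpha_nX_n^N<\infty$. The limit is zero because $\sum\alpha_n=\infty$. By (16), $x_n\to0$. ∎

*Proof of Theorem 1(b).* For large $n$, the step-size condition gives
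$$\alpha_{n+1}\ge(1-\sigma\alpha_n/16)\,\alpha_n.\tag{17}$$
In particular, $\alpha_n-\alpha_{n+1}\le\alpha_n^2$. So from some deterministic time $n_1$ on, with $n_0\le n_1\le C$, (17) holds and the last term of (13) is at most $C\alpha_n^2F_n^2+\frac\sigma4(1-\gamma)\alpha_nF_n\|x_n\|^2$. Taking expectations in (13) and using Lemmas 2(iii) and 3,
$$\mathbb EW_{n+1}\le\mathbb EW_n-\frac\sigma4\alpha_n\mathbb E\|x_n\|^2+C\alpha_nR(\alpha_n).$$
By (11) and Lemma 2(iii), there is then a constant $C_1$ with
$$\mathbb EW_{n+1}\le(1-\sigma\alpha_n/8)\,\mathbb EW_n+C_1\alpha_nR(\alpha_n),\qquad n\ge n_1.$$

For $n\le n_1$, we have $\|x_n\|\le C$ by (15), and $R(\alpha_n)\ge\alpha_{n_1}$. This proves the claim for these $n$. It also lets us choose a constant $K\ge16C_1/\sigma$ with $\mathbb EW_{n_1}\le KR(\alpha_{n_1})$. If $\mathbb EW_n\le KR(\alpha_n)$ for some $n\ge n_1$, then
$$\mathbb EW_{n+1}\le K(1-\sigma\alpha_n/16)R(\alpha_n)\le K\frac{\alpha_{n+1}}{\alpha_n}R(\alpha_n)\le KR(\alpha_{n+1}),$$
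by (17) and the monotonicity of $R(\alpha)/\alpha$. Hence $\mathbb EW_n\le KR(\alpha_n)$ for all $n\ge n_1$. Now (11) and Lemma 2(iii) give $\mathbb E\|x_n\|^2\le CR(\alpha_n)$.

Finally, $\alpha_n=(1+\sigma n/16)^{-1}\le16/(\sigma n)$ gives $R(\alpha_n)\le(16/\sigma)R(1/n)$. ∎

**Remark 3.** All updates lie in the span of the feature vectors, and the component of $\theta_0$ orthogonal to that span plays no role. If $\Phi$ is rank deficient, as in Baird's example [3], Theorem 1 applies within the span. In particular, $\Phi\theta_n$ still converges.

## V. About the Point of Convergence

The following bound is essentially that of [11]. We include the short proof.

**Lemma 6.** $\displaystyle\|\Phi\theta^*-V^\pi\|_M^2\le\frac{1-\gamma\lambda}{1-\gamma}\min_\theta\|\Phi\theta-V^\pi\|_M^2.$

*Proof.* Let $v=\Phi\theta^*-V^\pi$, and let $\Pi$ be the $M$-orthogonal projection onto the range of $\Phi$. The equation $A\theta^*=b$ reads $\Pi v=\Pi P^\lambda v$. The Cauchy–Schwarz inequality and (4) give $\|P^\lambda v\|_M^2\le\gamma_\lambda\|v\|_M^2$. Hence
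$$\|v\|_M^2=\|\Pi v\|_M^2+\|(I-\Pi)V^\pi\|_M^2\le\gamma_\lambda\|v\|_M^2+\|(I-\Pi)V^\pi\|_M^2.$$
It remains to note that $1-\gamma_\lambda=(1-\gamma)/(1-\gamma\lambda)$. ∎

So Algorithm 1 recovers $V^\pi$ whenever it is representable, for every $\lambda$. For $\lambda=1$ we have $M=D_\mu$. With $\alpha_n=(1+\sigma n/16)^{-1}$, Theorem 1 and Pythagoras' theorem then give
$$\mathbb E\|\Phi\theta_n-V^\pi\|_{D_\mu}^2\le\min_\theta\|\Phi\theta-V^\pi\|_{D_\mu}^2+C\,R(1/n).$$

The next elementary statement gives the tight feature-independent threshold for the constant penalty in (2). It also shows that tightening the threshold does not remove the bias.

**Proposition 1.** *Let $\omega=\max_{v\ne0}v^TD_\mu P_\pi v/\|v\|_{D_\mu}^2$.*

*(i) $A_\eta$ is positive definite for every full-rank $\Phi$ if and only if $\eta>\gamma\omega-1$. Moreover, $\omega\le\sqrt\Lambda\le\Lambda$.*

*(ii) Suppose that $r\equiv1$, that $\mathbf 1$ is representable, and that $A_\eta$ is invertible with $\eta\ge0$. Then the fixed point of (2) represents $\mathbf 1/(1-\gamma+\eta)$, whereas $V^\pi=\mathbf 1/(1-\gamma)$.*

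*Proof.* For $v=\Phi x$, we have $x^TA_\eta x\ge(1+\eta-\gamma\omega)\|v\|_{D_\mu}^2$. Equality holds when $\Phi$ is a single column attaining $\omega$. Jensen's inequality gives $\|P_\pi v\|_{D_\mu}^2\le\Lambda\|v\|_{D_\mu}^2$, so $\omega\le\sqrt\Lambda$. Also $\Lambda\ge1$, since $d_\mu^TP_\pi$ and $d_\mu^T$ are both probability vectors. Part (ii) follows from $((1+\eta)I-\gamma P_\pi)\mathbf 1=(1-\gamma+\eta)\mathbf 1$. ∎

## VI. Optimality and Examples

We first show that the rate in Theorem 1 cannot be improved. An estimator may be any function of $(s_0,a_0,\dots,s_n)$. It may know everything about the problem except the transition probabilities, and it may use unlimited memory.

**Theorem 2.** *Let $B\ge\max\{\kappa,(\kappa+1)/(\kappa-1)\}$. There is $c=c(\gamma,\kappa)>0$ such that, for all $\lambda\in[0,1]$ and $n\ge\kappa$,*
$$\inf_{\hat\theta}\ \sup_{\mathcal P(\kappa,\sigma,B)}\mathbb E\|\hat\theta-\theta^*\|^2\ge c\,R(1/n).$$
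*This holds already for $d=1$, $\rho_{\max}=\kappa$ and $s_0\sim d_\mu$.*

*Proof.* Let $H=\lfloor\log_\kappa n\rfloor\ge1$, and put
$$u_k=\frac{(\gamma\kappa)^k}{4\sqrt{n\Gamma_H}},\qquad 0\le k\le H.$$
Since $(\gamma^2\kappa)^k\le\Gamma_H$ and $\kappa^k\le n$, we have $u_k\le\frac14$.

We construct two MDPs, labeled $+$ and $-$. A state is a pair $(k,y)$ with level $k\in\{0,\dots,H\}$ and sign $y\in\{-1,1\}$. Its reward is $y$ and its feature is $1$. The action "right" leads to level $\min\{k+1,H\}$, and "left" leads to level $0$. On each arrival at level $k$, a fresh sign is drawn, with mean $\pm u_k$ in the MDP labeled $\pm$. The target policy always goes right. The behavior policy goes right with probability $1/\kappa$.

Both behavior chains are irreducible. We have $\rho_t\in\{0,\kappa\}$ and $\mathbb E_t\rho_t^2=\kappa$. Two copies of a chain that use the same actions can be coupled at the first "left". Each row of $P_\mu^t-\mathbf 1d_\mu^T$ therefore has absolute sum at most $2\kappa^{-t}$. Since $Z=I+\sum_{t\ge1}(P_\mu^t-\mathbf 1d_\mu^T)$, its absolute row sums are at most $(\kappa+1)/(\kappa-1)$. So both problems lie in $\mathcal P(\kappa,\sigma,B)$. In both, level $0$ has stationary probability $1-1/\kappa$, and level $k$ has stationary probability at most $\kappa^{-k}$.

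Since $\Phi=\mathbf 1$, (4) gives $A=1$ and $b=f^Tr_\pi=d_\mu^TV^\pi$ for every $\lambda$. By symmetry, the two solutions are $\theta^*=\pm\vartheta$. In the MDP labeled $+$, the mean reward is positive at every level. Keeping only the first $H+1$ rewards of trajectories that start at level $0$ gives
$$\vartheta\ge\Big(1-\frac1\kappa\Big)\sum_{k=0}^H\gamma^ku_k=\frac{1-1/\kappa}4\sqrt{\frac{\Gamma_H}n}.$$

The levels and actions have the same joint law in the two MDPs. Given them, the $n+1$ signs are independent. The Kullback–Leibler divergence between signs of means $u$ and $-u$ is $u\log\frac{1+u}{1-u}$, which is at most $4u^2$ for $0\le u\le\frac14$. The divergence between the two laws of the data is thus at most
$$4(n+1)\sum_{k=0}^H\kappa^{-k}u_k^2=\frac{n+1}{4n}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $\frac12$. Integrating $(\hat\theta-\vartheta)^2+(\hat\theta+\vartheta)^2\ge2\vartheta^2$ against the minimum of the two laws gives
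$$\max_\pm\mathbb E_\pm(\hat\theta\mp\vartheta)^2\ge\frac{\vartheta^2}2\ge\frac{(1-1/\kappa)^2}{32}\cdot\frac{\Gamma_H}n.$$
Finally, $n<\kappa^{H+1}$ gives $\gamma^{2H}\le\kappa\Gamma_H/n$. By (3), $R(1/n)\le\big(1+\frac\kappa{1-\gamma^2}\big)\Gamma_H/n$. ∎

Theorems 1 and 2 identify the minimax rate over $\mathcal P(\kappa,\sigma,B)$, including the logarithm at $\gamma^2\kappa=1$.

Next, we compare with PER-ETD. Put $a=\log(1/\gamma)$ and $l=\log\rho_{\max}>0$. Theorems 1 and 2 of [13] bound the mean square distance to the same $\theta^*$ by a negative power of the number of updates. Their exponents decrease when the behavior chain mixes slowly, and the table lists their best case. For Algorithm 1 we take $\kappa=\rho_{\max}$.

| Algorithm | Exponent of the mean square error | Value for $\gamma=0.9$, $\rho_{\max}=2$ |
|---|---|---|
| PER-ETD($\lambda$) [13] | $a/(l+a)$ | 0.132 |
| PER-ETD(0) [13], for $l>2a$ | $a/(l-a)$ | 0.179 |
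| Algorithm 1, every $\lambda$ | $\min\{1,2a/l\}$, which is optimal | 0.304 |

Our exponent is strictly larger than each of the other two. In the remaining case, $\lambda=0$ and $l\le2a$, the rate in [13] is $1/n$ up to logarithmic factors. Theorems 1 and 2 show that no such factor is needed for $l<2a$, and exactly one is needed for $l=2a$.

Finally, consider the three-state example of [1]. There $V^\pi\equiv10$, $d_\mu=(5,1,5)/11$, and the features are $(1,0)$, $(1,1)$ and $(0,1)$. With a hand-tuned penalty, [1] reports a root mean square error of $2.97$. By Theorem 1, Algorithm 1 with $\lambda=1$ converges almost surely to $\theta^*=(60/7,60/7)$. The error of this limit is $\sqrt{500/77}\approx2.548$, the smallest possible.

**Remark 4.** The optimality proved here concerns the dependence on $n$ in the worst case over the class. The hard instances have $O(\log n)$ states and a value function that is not representable. Faster rates may be possible for a fixed MDP or under realizability. The figures given for Algorithm 1 are calculated from the theorems, not from simulations.

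## VII. Conclusions and Future Work

We have replaced the constant penalty of [1] by one computed from two scalar traces, and applied it to emphatic updates. The resulting algorithm has linear complexity and converges almost surely without a threshold condition or a bias from the penalty. It attains the minimax mean square rate without knowing the degree of mismatch between the policies.

We have not optimized the dependence of the constants on $\gamma$, $\sigma$ and $B$. The step-size that gives the exact optimal rate uses the lower bound $\sigma$, and it would be interesting to remove this input by averaging the iterates. An empirical study is another natural next step.
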